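\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Arg}{Arg}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prp}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}

\title{Resolving the spectral peak of Hebbian-like neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the unsupervised Hebbian and dreaming matrices of a network of $N$ neurons, built from $M$ examples of quality $r$ for each of $\alpha N$ hidden patterns. Agliari, Fachechi and Luongo showed that, for fixed $r$ and $M\to\infty$, the spectrum consists of a Marchenko--Pastur bulk and a $\delta$-peak. We let $M$ and $r$ depend on $N$ arbitrarily and prove a free-convolution formula for the spectrum, in Kolmogorov distance and uniformly in $M$, $r$ and the dreaming time. From it we obtain all the possible limiting shapes of the peak, which form five families. The finite-$M$ law recently derived by replicas accounts for two of them: it is correct in Kolmogorov distance if and only if the mean number of flipped bits per example diverges. As an application, we compute the asymptotic rank of the coupling matrix and give a condition under which long dreaming freezes the dynamics.
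\end{abstract}

\section{Introduction}
The Hopfield network \cite{Hop} retrieves binary patterns by relaxing under pairwise interactions, so that all it knows is contained in its coupling matrix. Hebb's prescription takes this matrix to be the empirical correlation of the patterns. The dreaming kernel \cite{FAB} deforms it through a parameter $t$, reaching the projector onto the patterns as $t\to\infty$. In learning problems the patterns are hidden, and the matrix has to be built from $M$ noisy examples of each of them \cite{Fon}, whose quality is measured by a parameter $r$.

\medskip
The spectra of these matrices were computed by Agliari, Fachechi and Luongo \cite[Thm.~1]{AFL}, in the sense of weak convergence, for fixed $r$ and $M\to\infty$. In the unsupervised setting, at load $\alpha$ and $t=0$, a fraction $\alpha$ of the eigenvalues follows a shifted Marchenko--Pastur law and the others collapse onto a $\delta$-peak at $\alpha(1-r^2)$. An approximate treatment of finite $M$ followed in \cite{AFL2}. Then Agliari, Duarte Mour\~ao, Fachechi and Vivo \cite{ADFV} obtained by replicas the exact law for fixed $M$ and $r$, together with the threshold at which it splits into two bulks.

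That law is the one produced by Gaussian data with the same covariance, and for fixed $M$ and $r$ it also follows from a theorem of Bai and Zhou \cite{BZ}. Gaussian equivalence of this kind has since been made quantitative \cite{Cho}, dimension-free \cite{CM,Che} and local \cite{FMPW,MM}. The local laws require $M$ to be bounded and exclude a neighbourhood of the origin, which is where the peak lies when the data are nearly clean. More importantly, all these results compare the spectrum with a law determined by the covariance of the data. We shall see that the shape of the peak is not always determined by the covariance.

\medskip
Here we remove all restrictions on $M$ and $r$. We show that the class means and the scatter within classes always contribute to the spectrum as free summands, although they are built from the same random signs. This holds in Kolmogorov distance, which is unchanged by magnification and by dreaming, so it applies inside the peak however narrow the peak is. We then classify the shapes of the peak. Two families are Gaussian-equivalent and three are not, and the boundary is set by the single quantity $N(1-r)$. The uniform decomposition, the classification and this sharp threshold are the contributions of the paper.

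Several ingredients are borrowed. Our auxiliary estimate combines the method of characteristics \cite{Pas,HL,vSW} with a martingale that adds one sample at a time, as in \cite{CM,Che}. We also use Lindeberg's replacement \cite{Cha}, local convergence of sparse graphs \cite{BL} and L\"uck's integrality argument \cite{Luc}. For Gaussian data the splitting between and within classes is classical and the two parts are independent; see \cite{FJ} for the resulting spectra. Relatives of our limit laws occur for very rectangular \cite{BY}, Markov \cite{BDJ} and sparse covariance matrices \cite{NT}.

\medskip
We introduce the model in Sec.~\ref{sec:frame} and state the main theorem in Sec.~\ref{sec:res}. An application is given in Sec.~\ref{sec:app} and comments in Sec.~\ref{sec:disc}. All proofs are in the Appendices.

\section{The framework: datasets, couplings and spectral laws}\label{sec:frame}
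Write $x\sim\mathrm{Rad}(p)$ for a random sign of mean $p$. For $i\le N$, $\mu\le P$ and $A\le M$, take independent variables $\zeta^\mu_i\sim\mathrm{Rad}(0)$ and $\chi_i^{\mu,A}\sim\mathrm{Rad}(r)$. The examples are $\xi_i^{\mu,A}=\chi_i^{\mu,A}\zeta_i^\mu$ and the class means are $\bar\xi^\mu_i=M^{-1}\sum_A\xi_i^{\mu,A}$. We arrange patterns, means and examples as the rows of matrices $\bb\zeta$, $\bar{\bb\xi}$ and $\bb X$. The three settings of \cite{AFL} are:
\begin{itemize}
\item[a)] \emph{basic storing}, with Hebbian matrix $\bb\zeta^T\bb\zeta/N$;
\item[b)] \emph{supervised}, with Hebbian matrix $\bb J^s=\bar{\bb\xi}^T\bar{\bb\xi}/N$;
\item[c)] \emph{unsupervised}, with Hebbian matrix $\bb J=\bb X^T\bb X/(NM)$.
\end{itemize}
The dreaming matrix is obtained by applying to the Hebbian one the function
\[
\varphi_t(\lambda)=\frac{(1+t)\lambda}{1+t\lambda},\qquad t\ge0,
\]
see \cite[Lemma 1]{AFL}. Our subject is $\bb J(t)=\varphi_t(\bb J)$; settings a) and b) are covered by Rem.~\ref{rem:sup}. We assume $M\ge2$ and $0\le r<1$, since for $M=1$ or $r=1$ setting c) reduces to a). Put
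\begin{gather*}
\alpha_N=\frac PN,\qquad q=\frac{1-r}2,\qquad \bar q=q(1-q),\qquad f=Nq,\qquad h=PM\bar q,\\
b=\frac{1-r^2}{M},\qquad a=r^2+b,\qquad \SNR=\frac{Mr^4}{(1-r^2)^2}.
\end{gather*}
Thus $f$ is the mean number of flipped bits in an example, and $Mf$ is that in a class.

Let $\bb\Pi$ be the orthogonal projector of $\mathbb R^{PM}$ that averages within each class, and let $S_{(\mu,A),i}=\zeta_i^\mu(1-\chi_i^{\mu,A})/2$ record the flips. Since $(\bb1-\bb\Pi)\bb X=-2(\bb1-\bb\Pi)\bb S$,
\begin{equation}\label{eq:split}
\bb J=\bb J^s+\bb W,\qquad \bb W=\frac4{NM}\bb V,\qquad \bb V=\bb S^T(\bb1-\bb\Pi)\bb S .
\end{equation}

\begin{Def}[Thermodynamic limit]
By TDL we mean $N\to\infty$ with $\alpha_N\to\alpha\in(0,1)$, along arbitrary sequences $M=M_N\ge2$ and $r=r_N\in[0,1)$.
\end{Def}

For a symmetric matrix $\bb A$, we denote by $\mu_{\bb A}$ its empirical spectral distribution, by $\bar\mu_{\bb A}$ the expectation of $\mu_{\bb A}$, and by $\tr\bb A$ its normalized trace. A law $\nu$ has distribution function $F_\nu$ and Stieltjes transform $m_\nu(z)=\int(\lambda-z)^{-1}d\nu$. Its $R$-transform is defined by $z=-1/m_\nu+R_\nu(-m_\nu)$ for large $z$ in a cone around the positive imaginary axis. Free convolution $\boxplus$ adds $R$-transforms.

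We write $\SC_v$ for the centred semicircle law of variance $v$, and $\MP_{\gamma,s}$ for the Marchenko--Pastur law with $R(u)=\gamma s/(1-su)$, including its atom of mass $(1-\gamma)_+$ at zero. The Kolmogorov distance is $d_K(\nu,\nu')=\sup_x|F_\nu(x)-F_{\nu'}(x)|$. For $\nu$ on $[0,\infty)$, $\nu^t$ is the image of $\nu$ under $\varphi_t$. Constants $c,C>0$ may change from line to line.

\begin{Def}
The \emph{Gaussian-equivalent law} is $\mu_G=\MP_{\alpha_N,a}\boxplus\MP_{\alpha_N(M-1),b}$. Its Stieltjes transform solves
\[
z=-\frac1m+\frac{\alpha_Na}{1+am}+\frac{\alpha_N(M-1)b}{1+bm},
\]
which is the cubic equation of \cite{ADFV}.
\end{Def}

\begin{Def}
The \emph{free compression} $\omega^{[\alpha]}$ of a law $\omega$ is the law with $R$-transform $R_\omega((1-\alpha)u)$, see \cite{NS,BB}. It determines $\omega$. If $\omega$ has finite variance, compression preserves the mean and multiplies the variance by $1-\alpha$.
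\end{Def}

\begin{Def}\label{def:tree}
For $f_*>0$, consider a Galton--Watson tree whose generations alternate between neurons and classes, rooted at a neuron $o$. A neuron has $\mathrm{Poisson}(\alpha Mf_*)$ children and a class has $\mathrm{Poisson}(Mf_*)$ children. Each edge $i\mu$ carries an independent uniform label $A_{i\mu}\in\{1,\dots,M\}$. For neurons $i,j$, possibly equal, set
\[
\mathcal V_{ij}=\sum_{\mu\text{ adjacent to }i\text{ and }j}\Big(\delta_{A_{i\mu},A_{j\mu}}-\frac1M\Big).
\]
The \emph{tree law} $\tau_{\alpha,M,f_*}$ is the law on $[0,\infty)$ with moments $\E(\mathcal V^k)_{oo}$. Its existence and uniqueness are proved in App.~\ref{app:shape}.
\end{Def}

\section{Spectral properties of the coupling matrices}\label{sec:res}
We begin with an auxiliary estimate on sums of independent rank-one matrices. We need it for vectors with very large fourth moments, and also for vectors that are not exactly isotropic.

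\begin{Def}
Let $\kappa\ge2$ and $\beta\ge0$. A random vector $\bb y\in\mathbb R^d$ is \emph{$(\kappa,\beta)$-regular} if, for every real symmetric $\bb A$,
\[
\E|\bb y^T\bb A\bb y-\Tr\bb A|^2\le\kappa\|\bb A\|_F^2,\qquad
|\E\,\bb y^T\bb A\bb y-\Tr\bb A|\le\beta\|\bb A\|_F .
\]
Separating real and imaginary parts gives the same bounds for complex symmetric $\bb A$.
\end{Def}

\begin{Lem}\label{lem}
Let $\bb y_1,\dots,\bb y_n\in\mathbb R^d$ be independent and $(\kappa,\beta)$-regular, and set $L_0=\kappa\log(2+n/\kappa)+\beta\sqrt n$. The following bounds hold with an absolute constant $C$.
\begin{enumerate}
\item Let $\bb\Psi$ be a deterministic matrix with $d$ columns, let $s_1,\dots,s_l$ be the nonzero eigenvalues of $\bb\Psi\bb\Psi^T$, and let $G_{ij}=n^{-1}\bb\Psi\bb y_i\cdot\bb\Psi\bb y_j$. Then
\[
\E\,d_K\big(\mu_{\bb G},\ \MP_{1/n,s_1}\boxplus\dots\boxplus\MP_{1/n,s_l}\big)\le CL_0/n .
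\]
\item Let $\bb A$ be a deterministic real symmetric matrix, $s>0$, and $\bb G=\bb A+\frac sd\sum_j\bb y_j\bb y_j^T$. Then
\[
\E\,d_K\big(\mu_{\bb G},\ \mu_{\bb A}\boxplus\MP_{n/d,s}\big)\le C(L_0+\log d)/d .
\]
\end{enumerate}
\end{Lem}
See App.~\ref{app:lem} for the proof.

\begin{Rmk}\label{rem:sup}
A vector with i.i.d.\ standardized entries of fourth moment $K$ is $(K+1,0)$-regular. The variables $\bar\xi_i^\mu/\sqrt a$ are standardized, and their fourth moment is bounded because $\E(\bar\xi^\mu_i)^4\le C(r^4+M^{-2})$ and $a\ge\max(r^2,1/M)$. Hence $\E\,d_K(\mu_{\bb J^s},\MP_{\alpha_N,a})\le C\log(2+N)/N$ for all $P,M,r$, and likewise in setting a) with $a=1$. In these two settings the peak is simply the kernel.
\end{Rmk}

In the unsupervised setting the peak has an internal structure, described by our main result.

\begin{Thm}\label{thm}
The unsupervised coupling matrix has the following properties.
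\begin{enumerate}
\item \emph{(Arbitrary datasets.)} Let $\delta>0$ and $\delta\le\alpha_N\le1-\delta$. For all $M$ and $r$,
\begin{equation}\label{eq:main}
\E\sup_{t\ge0}d_K\Big(\mu_{\bb J(t)},\ \big(\MP_{\alpha_N,a}\boxplus\bar\mu_{\bb W}\big)^t\Big)\le C_\delta\,N^{-1/30}\log N ,
\end{equation}
where $C_\delta$ depends only on $\delta$.

\item \emph{(Shapes of the peak.)} Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\bb J$, and take the TDL with $\SNR\to\infty$. The empirical distribution of $(\lambda_i-\alpha_N(1-r^2))/r^2$, $i\le N$, converges to $\MP_{\alpha,1}$. Every subsequence has a further subsequence in one of the regimes below, and in that regime the empirical distribution of
\begin{equation}\label{eq:zoom}
\frac{1}{s_N}\Big(\frac{NM}4\lambda_i-c_N\Big),\qquad i\le N-P,
\end{equation}
converges to $\omega^{[\alpha]}$. Both convergences are weak, in probability.
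\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|c|c|l}
 &\text{regime}&c_N&s_N&\omega\\\hline
\mathrm{(i)}&f\to\infty,\ M\text{ constant}&0&N\bar q&\MP_{\alpha(M-1),1}\\
\mathrm{(ii)}&f\to\infty,\ M\to\infty&h&N\bar q\sqrt{\alpha M}&\SC_1\\
\mathrm{(iii)}&f\to f_*\in[0,\infty),\ Mf\to\infty&h&\sqrt h&\mathcal N(0,1)\boxplus\SC_{f_*}\\
\mathrm{(iv)}&f\to0,\ Mf\to\ell\in[0,\infty)&0&1&\mathrm{Poisson}(\alpha\ell)\\
\mathrm{(v)}&f\to f_*\in(0,\infty),\ M\text{ constant}&0&1&\tau_{\alpha,M,f_*}
\end{array}
\]

\item \emph{(Threshold for Gaussian equivalence.)} Let $\Delta_N=\sup_{t\ge0}d_K(\mu_{\bb J(t)},\mu_G^t)$. In the TDL,
\[
\Delta_N\to0\text{ in probability}\quad\Longleftrightarrow\quad f\to\infty .
\]
Moreover, $\E\Delta_N\le C\log(2+f)/f$ for all $N,P,M,r$, with $C$ absolute. In regime $\mathrm{(iii)}$, $\liminf\E\Delta_N\ge c(1-\alpha)/f_*$ for all sufficiently large $f_*$.
\end{enumerate}
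\end{Thm}
The proof occupies App.~\ref{app:thm}.

\begin{Rmk}
For fixed $r$ and $M\to\infty$, the two factors of $\mu_G$ tend to $\MP_{\alpha,r^2}$ and to the point mass at $\alpha(1-r^2)$. The upper bound in point 3, which also covers $\alpha=1$, and Rem.~\ref{rem:sup} therefore give back \cite[Thm.~1]{AFL}, for any growth rate of $M$. When $r>0$ this is regime (ii): the $\delta$-peak of that theorem is a semicircle of radius $2(1-r^2)\sqrt{\alpha(1-\alpha)/M}$. For fixed $M$ and $r$, point 3 gives the law of \cite{ADFV}.
\end{Rmk}

\begin{Rmk}
The assumption $\SNR\to\infty$ says that the peak is narrow compared with the upper bulk. If $\SNR$ stays bounded, then $r$ stays away from $1$, so $f\to\infty$ and the spectrum is given by $\mu_G$. Thus every sequence of datasets is described, along subsequences, by point 2 or point 3. For example, if $M\to\infty$ and $Mr^4\to\theta<\infty$, the $R$-transform of $\mu_G$ shows that $\sqrt M(\bb J-\alpha_N(1-r^2))$ has limiting law $\MP_{\alpha,\sqrt\theta}\boxplus\SC_\alpha$, which has no atom.
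\end{Rmk}

\section{The peak at work: an application to long dreaming}\label{sec:app}
As $t\to\infty$, $\bb J(t)$ tends to the projector $\bb J(\infty)$ onto the span of the examples. Every positive eigenvalue, however small, is sent to $1$. A weak limit for $\mu_{\bb J}$ therefore does not determine the spectrum of $\bb J(\infty)$, whereas \eqref{eq:main} does.

To see the effect on retrieval, start from $\sigma_i=\eta_i\zeta^1_i$, with fresh independent $\eta_i\sim\mathrm{Rad}(p)$. Let $U_N$ be the fraction of neurons changed by the update $\bb\sigma\mapsto\mathrm{sign}(\bb J(\infty)\bb\sigma)$. Self-interactions are retained, as in \cite{AFL}.

\begin{Prp}\label{prp}
In each regime of point 2 of Thm.~\ref{thm},
\[
\frac1N\dim\ker\bb J\to k_\infty:=\big(\omega(\{0\})-\alpha\big)_+\quad\text{in probability},\qquad
\limsup\E\,U_N\le(1-p^2)k_\infty .
\]
In particular, $k_\infty=(1-\alpha M)_+$ in regime $\mathrm{(i)}$, $k_\infty=0$ in regimes $\mathrm{(ii)}$ and $\mathrm{(iii)}$, and $k_\infty=(e^{-\alpha\ell}-\alpha)_+$ in regime $\mathrm{(iv)}$.
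\end{Prp}
The proof is in App.~\ref{app:prp}. When $k_\infty=0$, the update corrects only a vanishing fraction of the input. For many nearly clean examples this happens as soon as the mean number of flips per class reaches
\[
\ell_c=\frac1\alpha\log\frac1\alpha .
\]
For $0<\ell<\ell_c$ the kernel is extensive although $PM/N\to\infty$, while $\mu_G$ has no atom at all.

\section{Discussion}\label{sec:disc}
The five shapes have a common origin. The class means lift $P$ directions out of the peak, and what remains is the within-class scatter compressed onto a subspace that behaves as if it were in generic position. The diagonal entries of $\bb V$ essentially count the flips suffered by each neuron, and fluctuate on the scale $\sqrt{\alpha Mf}$. The off-diagonal part has spectral width of order $f\sqrt{\alpha M}$. Gaussian data reproduce only the second contribution. The ratio of the two variances is $1/f$ whatever $M$ is, which explains why adding examples cannot restore Gaussian equivalence.

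Some questions remain open. The exponent $1/30$ in \eqref{eq:main} has not been optimized, and the two bounds in point 3 differ by a logarithm. Also, the theorem concerns distribution functions, so it does not locate individual extreme eigenvalues.

\appendix
\section{Standard tools}\label{app:tools}
\begin{itemize}
\item[(T1)] \cite{BV93} $d_K(\nu_1\boxplus\nu_2,\nu_1'\boxplus\nu_2')\le d_K(\nu_1,\nu_1')+d_K(\nu_2,\nu_2')$, and $\boxplus$ is weakly continuous.

\item[(T2)] \cite{BV98} The atoms of $\nu_1\boxplus\nu_2$ are the points $x_1+x_2$ for which $\nu_1(\{x_1\})+\nu_2(\{x_2\})-1$ is positive, and this number is their mass. So, for $s>0$, $\nu\boxplus\MP_{\gamma,s}$ has mass $(\nu(\{x\})-\gamma)_+$ at $x$.

\item[(T3)] \cite{MP,SB} Let $\bb A$ be deterministic, symmetric and $n\times n$, with $\mu_{\bb A}\to\nu$. Let $\bb Y_1,\dots,\bb Y_l$ be independent standard Gaussian matrices with $n$ columns and $(\gamma_k+o(1))n$ rows. The spectral distribution of $\bb A+n^{-1}\sum_ks_k\bb Y_k^T\bb Y_k$ converges a.s.\ to $\nu\boxplus\MP_{\gamma_1,s_1}\boxplus\dots\boxplus\MP_{\gamma_l,s_l}$, whose Stieltjes transform is the unique solution in the upper half-plane of
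\[
m=m_\nu\Big(z-\sum_k\frac{\gamma_ks_k}{1+s_km}\Big).
\]
By eigenvalue interlacing, it follows that $F_\nu-\gamma\le F_{\nu\boxplus\MP_{\gamma,s}}\le F_\nu$ for $s>0$.

\item[(T4)] \cite{Fre} A real martingale starting at zero, with increments bounded by $K$ and sum of conditional variances at most $v$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2v+2Kx))$.

\item[(T5)] Given $\nu$ and an integer $k\ge1$, monotonicity bounds $d_K(\mu,\nu)$ by $1/k$ plus the largest difference between $F_\mu$ and $F_\nu$, or between their left limits, at the $k$-quantiles of $\nu$.
\end{itemize}
Suppose that a symmetric $N\times N$ matrix $\bb A$ is a function of $N$ independent variables, the $i$-th of which affects only row and column $i$. By interlacing, changing one variable changes $F_{\mu_{\bb A}}$ by at most $1/N$. By the Efron--Stein inequality, its values and left limits have variance at most $1/N$. Then (T5) with $k=\lceil N^{1/3}\rceil$ gives
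\begin{equation}\label{eq:conc}
\E\,d_K(\mu_{\bb A},\bar\mu_{\bb A})\le 1/k+\sqrt{2k/N}\le CN^{-1/3}.
\end{equation}
This applies to $\bb J$, to $\bb W$, and to symmetric matrices with independent entries.

\section{Proof of Lemma \ref{lem}}\label{app:lem}
Let $n_+$ denote the number of positive eigenvalues. All constants in this appendix are absolute. We first prove the following claim.

\medskip\noindent
\emph{Let $\bb D$ be an invertible real symmetric $d\times d$ matrix. There are numbers $\Phi(\bb D,n,L)$, independent of the laws of the $\bb y_j$, such that for $L\ge C_0L_0$}
\begin{equation}\label{eq:count}
\PP\Big(\Big|n_+\Big(\bb D+\sum_j\bb y_j\bb y_j^T\Big)-\Phi(\bb D,n,L)\Big|>CL\Big)\le3e^{-cL}.
\end{equation}
\emph{Moreover, $\Phi(K\bb D\otimes\bb1_K,Kn,KL)=K\Phi(\bb D,n,L)$ for every integer $K\ge1$.}

\medskip
If $L\ge d$, take $\Phi=0$. Assume from now on that $L<d$.

\paragraph{Step 1: the characteristic.}
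Let $\nu=\mu_{\bb D}\boxplus\MP_{n/d,d}$. By (T2) it has no atom at zero, so $d\,\eta\im m_\nu(i\eta)$ increases continuously from $0$ to $d$ on $\eta>0$. Choose $\eta$ so that it equals $L$, and put
\[
g=d\,m_\nu(i\eta),\quad v=-\frac1{1+g},\quad\rho=|v|\im g\in(0,1],\quad
w_j=i\eta+(n-j)v,\quad k_j=\frac L{\rho^2}+n-j .
\]
Then $\im w_j=k_j\rho|v|$, and (T3) gives $g=\Tr(\bb D-w_0)^{-1}$. Define
\[
\bb H_j=\bb D+\sum_{i\le j}\bb y_i\bb y_i^T,\qquad g_j=\Tr(\bb H_j-w_j)^{-1},\qquad u_j=v(g_j-g),\qquad Z_j=k_j\rho u_j ,
\]
so that $Z_0=0$. Let $\tau$ be the first $j$ with $|Z_j|>\epsilon L$. The constant $\epsilon\le1/8$ is chosen in Step 2, and the constants $C$ there depend neither on $\epsilon$ nor on the large constant $C_0$.

Fix $j<\min(\tau,n)$, and let $\E_j$ denote expectation given $\bb y_1,\dots,\bb y_j$. Write
\[
\bb y=\bb y_{j+1},\quad k=k_{j+1},\quad \vartheta=\frac{\epsilon L}{k\rho^2}\le\epsilon,\quad
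\bb R=(\bb H_j-w_{j+1})^{-1},\quad\bb B=v\bb R,\quad
e_j=\frac\kappa k+\frac\beta{\sqrt k}+\rho^2\vartheta^2 .
\]
The $e_j$ are deterministic. Since $k_n=L/\rho^2\ge\kappa$,
\begin{equation}\label{eq:sum}
\sum_{j<n}e_j\le CL_0+2\epsilon^2L\le C(C_0^{-1}+\epsilon^2)L .
\end{equation}
We have $|u_j|\le\rho\vartheta$, hence $\im g_j\le(1+\vartheta)\im g$. Also $\|\bb B\|\le1/(k\rho)\le1/L$. The matrix $v(\bb H_j-w_j)^{-1}=\bb B(\bb1-\bb B)^{-1}$ has squared Frobenius norm $|v|^2\im g_j/\im w_j\le(1+\vartheta)/k$. Therefore
\begin{equation}\label{eq:ward}
\|\bb B\|_F^2\le\frac{1+\vartheta}k\Big(1+\frac1{k\rho}\Big)^2\le\frac2k .
\end{equation}
Set $T=\Tr\bb B^2$ and $s=\Tr\bb B-vg$. Expanding $vg_j=\Tr\bb B(\bb1-\bb B)^{-1}$ gives
\begin{equation}\label{eq:s}
s=u_j-T+O\big(1/(k^2\rho)\big),\qquad |s|\le\rho\vartheta+C/k\le1/2 .
\end{equation}
Finally, let $X=\bb y^T\bb B\bb y-\Tr\bb B$ and $Y=k\rho(\bb y^T\bb B^2\bb y-T)$. Regularity and \eqref{eq:ward} give
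\begin{equation}\label{eq:XY}
\E_j|X|^2,\ \E_j|Y|^2\le2\kappa/k,\qquad|\E_jX|,\ |\E_jY|\le2\beta/\sqrt k ,
\end{equation}
and $v(1+g)=-1$ gives
\begin{equation}\label{eq:den}
1+\bb y^T\bb R\bb y=(1+g)(1-s-X).
\end{equation}

\paragraph{Step 2: the trace of the resolvent.}
By the Sherman--Morrison formula and \eqref{eq:den},
\[
Z_{j+1}=k\rho s+Q,\qquad Q=-k\rho v\,\frac{\bb y^T\bb R^2\bb y}{1+\bb y^T\bb R\bb y}=\frac{k\rho T+Y}{1-s-X}.
\]
Since $\im\bb y^T\bb R\bb y=k\rho|v|\,|\bb R\bb y|^2$, we have $|Q|\le1$. Put $Q_0=k\rho T/(1-s)$. Then $|Q_0|\le4$ and
\[
(1-s)(Q-Q_0)=Y+QX=Y+Q_0X+(Q-Q_0)X .
\]
With \eqref{eq:XY}, the first expression gives $\E_j|Q-Q_0|^2\le C\kappa/k$. The second then gives $|\E_j(Q-Q_0)|\le Ce_j$. Next, by \eqref{eq:s},
\[
k\rho s+Q_0=\frac k{k+1}\Big(1+\frac T{1-s}\Big)Z_j+O(1/k).
\]
By \eqref{eq:ward} and \eqref{eq:s}, $|T/(1-s)|\le k^{-1}(1+C\vartheta+C/(k\rho))$. So the factor multiplying $Z_j$ has modulus at most $1+C\vartheta/k+C/(k^2\rho)$. As $|Z_j|\le\vartheta k\rho^2$, we obtain
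\[
|\E_jZ_{j+1}|\le|Z_j|+Ce_j,\qquad \E_j|Z_{j+1}-\E_jZ_{j+1}|^2\le Ce_j .
\]
The function $\psi(z)=\sqrt{1+|z|^2}$ has gradient and Hessian of norm at most one. Hence $\E_j\psi(Z_{j+1})\le\psi(Z_j)+Ce_j$. The martingale part of $\psi(Z_{j\wedge\tau})$ has increments bounded by $2$ and conditional variances at most $Ce_j$. By \eqref{eq:sum}, we can choose first $\epsilon$ small and then $C_0$ large so that $1+C\sum_je_j\le\epsilon L/2$. If $\tau\le n$, the martingale must then reach $\epsilon L/2$, and (T4) gives $\PP(\tau\le n)\le e^{-cL}$. Outside this event,
\begin{equation}\label{eq:gn}
\eta|g_n-g|=|Z_n|\le L .
\end{equation}

\paragraph{Step 3: the phase of the determinant.}
For $\im w>0$, let $\Theta(\bb H,w)=\sum_\lambda\Arg(w-\lambda)$, summed over the eigenvalues of $\bb H$, where $\Arg$ is the principal argument. For all $z\neq1$,
\begin{equation}\label{eq:arg}
|\Arg(1-z)|\le C|z|,\qquad|\Arg(1-z)+\im z|\le C|z|^2 .
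\end{equation}
The ratios $(w_j-\lambda)/(w_{j+1}-\lambda)$ are the eigenvalues of $\bb1-\bb B$. Thus
\[
\Theta(\bb H_j,w_{j+1})-\Theta(\bb H_j,w_j)=\im\Tr\bb B+O(1/k)=\im(vg)+\im s+O(1/k).
\]
The determinant lemma, continuity along $\bb H_j+x\bb y\bb y^T$ for $0\le x\le1$, and \eqref{eq:den} give
\[
\Theta(\bb H_{j+1},w_{j+1})-\Theta(\bb H_j,w_{j+1})=\Arg(1+\bb y^T\bb R\bb y)=\Arg(1+g)+\Arg(1-s-X).
\]
No multiple of $2\pi$ appears, because $\Arg(1+\bb y^T\bb R\bb y)$ and $\Arg(1+g)$ both lie in $[0,\pi)$.

Let $\theta=\im(vg)+\Arg(1+g)$. By \eqref{eq:s}, \eqref{eq:XY} and \eqref{eq:arg}, the increment of $\Theta(\bb H_j,w_j)$ has conditional mean $\theta+O(e_j)$ and conditional variance $O(e_j)$. It differs from its conditional mean by at most $2\pi$. Applying (T4) to the stopped martingale and its negative, we find that, with probability at least $1-3e^{-cL}$, both \eqref{eq:gn} and
\begin{equation}\label{eq:phase}
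|\Theta(\bb H_n,i\eta)-\Theta(\bb D,w_0)-n\theta|\le CL
\end{equation}
hold.

\paragraph{Step 4: counting eigenvalues.}
For real $\lambda$, let $x=\arctan(\eta/\lambda)$, with $x=-\pi/2$ if $\lambda=0$. Then
\[
\pi1_{\{\lambda>0\}}=\Arg(i\eta-\lambda)+x,\qquad \frac\eta{\lambda-i\eta}=\sin x\cos x+i\sin^2x,\qquad|x-\sin x\cos x|\le\pi\sin^2x .
\]
Summing over the eigenvalues of $\bb H_n$,
\[
|\pi n_+(\bb H_n)-\Theta(\bb H_n,i\eta)-\eta\re g_n|\le\pi\eta\im g_n .
\]
Together with \eqref{eq:gn}, \eqref{eq:phase} and $\eta\im g=L$, this proves \eqref{eq:count} with
\[
\pi\Phi=\Theta(\bb D,w_0)+n\theta+\eta\re g .
\]
Under $(\bb D,n,L)\mapsto(K\bb D\otimes\bb1_K,Kn,KL)$, the uniqueness in (T3) shows that $g$ is unchanged, while $\eta$ and $w_0$ are multiplied by $K$. So $\Phi$ is multiplied by $K$, and the claim is proved.

\paragraph{Step 5: conclusion.}
In point 1, orthogonal projection onto a subspace preserves regularity. By the singular value decomposition we may thus assume $l=d$ and $\bb\Psi=\bb\Sigma^{1/2}$, with $\bb\Sigma=\mathrm{diag}(s_1,\dots,s_d)$. For $E>0$, take $\bb D=-nE\bb\Sigma^{-1}$. In point 2, for $E$ outside the spectrum of $\bb A$, take $\bb D=(d/s)(\bb A-E)$. In both cases $n_+(\bb H_n)$ is the number of eigenvalues of $\bb G$ above $E$; in point 1 this uses Sylvester's law of inertia.

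Let $n'$ be the size of $\bb G$ and $\nu'$ the law with which it is compared. By (T2), $E$ is not an atom of $\nu'$. Apply the claim to $K\bb D\otimes\bb1_K$, with parameter $KL$ and with $Kn$ standard Gaussian vectors, which are $(2,0)$-regular. As $K\to\infty$, (T3) shows that the count divided by $K$ tends to $n'\nu'((E,\infty))$. Hence $|\Phi-n'\nu'((E,\infty))|\le CL$, and \eqref{eq:count} yields
\[
\PP\big(|F_{\mu_{\bb G}}(E)-F_{\nu'}(E)|>CL/n'\big)\le3e^{-cL}.
\]
In point 1 this is trivial for $E<0$. By Fatou's lemma the bound extends to all real $E$ and to left limits. So (T5) gives
\[
\PP\big(d_K(\mu_{\bb G},\nu')>CL/n'\big)\le6\lceil n'/L\rceil e^{-cL}.
\]
We have $\lceil n'/L\rceil\le e^{cL/2}$ once $L\ge CL_0$ in point 1, and once $L\ge C(L_0+\log d)$ in point 2. Integrating over $L$ proves the lemma. \qed

\section{Proof of Theorem \ref{thm}}\label{app:thm}
Since $\varphi_t$ is strictly increasing on $[0,\infty)$, the distances in points 1 and 3 do not depend on $t$. We take $t=0$.

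\subsection{Two comparisons with Gaussian matrices}
\paragraph{Neuron by neuron.}
The variables $\epsilon_i^{\mu,A}=(\chi_i^{\mu,A}-r)/\sqrt{1-r^2}$ are standardized, with fourth moment $K=(1+3r^2)/(1-r^2)$. Let $\bb y_i\in\mathbb R^{P(M+1)}$ consist of the blocks $\zeta_i^\mu(1,\epsilon_i^{\mu,1},\dots,\epsilon_i^{\mu,M})$, $\mu\le P$. These blocks are independent, centred and isotropic. Hence the contributions to $\bb y_i^T\bb A\bb y_i$ of distinct unordered pairs of blocks are uncorrelated.

A pair $\mu\ne\nu$ contributes variance $4\|\bb A_{\mu\nu}\|_F^2$. A diagonal block contributes a constant plus $2\bb x\cdot\bb\epsilon+\bb\epsilon^T\bb A'\bb\epsilon$, where $2|\bb x|^2+\|\bb A'\|_F^2\le\|\bb A_{\mu\mu}\|_F^2$. Its variance is at most $8|\bb x|^2+2(K+1)\|\bb A'\|_F^2\le4K\|\bb A_{\mu\mu}\|_F^2$. Since $4K\le16/(1-r)$, the vector $\bb y_i$ is $(8N/f,0)$-regular.

The $i$-th column of $\bb X/\sqrt M$ is a fixed linear image of $\bb y_i$, with covariance $a\bb\Pi+b(\bb1-\bb\Pi)$. Apply point 1 of Lemma \ref{lem} to these columns and to their images under $\bb1-\bb\Pi$. For all $N,P,M,r$ we get
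\begin{equation}\label{eq:dense}
\E\,d_K(\mu_{\bb J},\mu_G)+\E\,d_K(\mu_{\bb W},\MP_{\alpha_N(M-1),b})\le C\,\frac{\log(2+f)}f .
\end{equation}

\paragraph{Example by example.}
Assume $P\le N$. Let $\Xi_{(\mu,A),i}=S_{(\mu,A),i}-q\zeta_i^\mu$, and put
\[
\hat{\bb V}=\frac{\bb V-h}{\sqrt h},\qquad\bb U=\frac{\bb\Xi^T\bb\Xi-h}{\sqrt h}.
\]
Since $(\bb1-\bb\Pi)\bb\Xi=(\bb1-\bb\Pi)\bb S$, the difference $\bb U-\hat{\bb V}=\bb\Xi^T\bb\Pi\bb\Xi/\sqrt h$ is positive semidefinite, and
\begin{equation}\label{eq:UV}
\E\tr|\bb U-\hat{\bb V}|=P\bar q/\sqrt h\le f/\sqrt h .
\end{equation}
Given $\bb\zeta$, the matrix $\bb U$ is a sum of $PM$ independent centred matrices $\bb Z=(\bb x\bb x^T-\bar q)/\sqrt h$, one for each row $\bb x$ of $\bb\Xi$. The entries of $\bb Z$ on and above the diagonal are conditionally uncorrelated. Their variances are $r^2/(PM)$ on the diagonal and $\bar q/(PM)$ off it, and they do not depend on $\bb\zeta$. Accordingly, let $\bb\Gamma$ be a symmetric matrix, independent of the data, with independent centred Gaussian entries of variance $r^2$ on the diagonal and $\bar q$ above it. Then $\E\tr\bb U^2=\E\tr\bb\Gamma^2\le1+f$.

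Fix a smooth monotone function $\phi_0$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\phi(x)=\phi_0((x-x_0)/\eta)$, with $x_0\in\mathbb R$ and $\eta>0$. We claim that, for every symmetric $\bb H$ depending only on $\bb\zeta$,
\begin{equation}\label{eq:lind}
|\E\tr\phi(\bb H+\bb U)-\E\tr\phi(\bb H+\bb\Gamma)|\le C\eta^{-3}(1+f)^2/\sqrt h .
\end{equation}
Indeed, $\partial_x\tr\phi(\bb A+x\bb Z)=\tr\bb Z\phi'(\bb A+x\bb Z)$. Write $\phi'$ as a Fourier integral, differentiate twice by Duhamel's formula and use H\"older's inequality. This gives $|\partial_x^3\tr\phi(\bb A+x\bb Z)|\le C\eta^{-3}\tr|\bb Z|^3$ for every symmetric $\bb A$.

Now condition on $\bb\zeta$ and replace the summands of $\bb U$, one at a time, by independent copies of $\bb\Gamma/\sqrt{PM}$. The Taylor terms of order at most two cancel in expectation. A row satisfies $|\bb x|^2\le B+f$, where $B\sim\mathrm{Bin}(N,q)$ is its number of flips. Hence
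\[
PM\,\E\tr|\bb Z|^3\le\frac{PM}{Nh^{3/2}}\big(\E|\bb x|^6+N\bar q^3\big)\le\frac{CPMf(1+f)^2}{Nh^{3/2}}\le\frac{C(1+f)^2}{\sqrt h}.
\]
The Gaussian summands contribute $(PM)^{-1/2}\E\tr|\bb\Gamma|^3\le C(1+f)^{3/2}/\sqrt h$. This proves \eqref{eq:lind}.

\subsection{Proof of point 1}
Constants may now depend on $\delta$. Let $N$ be large and $\varepsilon=N^{-1/30}$. The continuous part of $\MP_{\alpha_N,1}$ has bounded support and bounded density, so for every $s>0$
\begin{equation}\label{eq:dil}
d_K(\MP_{\alpha_N,s},\MP_{\alpha_N,s(1+x)})\le C|x|,\qquad|x|\le1/2 .
\end{equation}
We distinguish three cases.

\paragraph{Many flips per example: $f\ge\varepsilon^{-1}$.}
Here \eqref{eq:main} follows from \eqref{eq:dense} and (T1).

\paragraph{Few flips per class: $Mf\le\varepsilon^{-12}=N^{2/5}$.}
Let $I_\mu$ be the set of neurons flipped in at least one example of class $\mu$. By Chernoff's bound, $\max_\mu|I_\mu|\le2N^{2/5}$ except with probability $Ne^{-cN^{2/5}}$. On this event, condition on all the $\chi$'s and on the signs $\zeta_i^\mu$ with $i\in I_\mu$. This fixes $\bb W$.

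The rows $\bar{\bb\xi}^\mu$ remain independent. Each is the sum of a fixed vector $\bb x$ supported on $I_\mu$, with $|\bb x|^2\le|I_\mu|$, and of independent uniform signs outside $I_\mu$. Its quadratic form in $\bb A$ has variance at most $4|\bb A\bb x|^2+2\|\bb A\|_F^2$, and mean within $2|I_\mu|\,\|\bb A\|_F$ of $\Tr\bb A$. So the rows are $(CN^{4/5},CN^{2/5})$-regular. Point 2 of Lemma \ref{lem}, applied to \eqref{eq:split}, gives
\[
\E\,d_K(\mu_{\bb J},\mu_{\bb W}\boxplus\MP_{\alpha_N,1})\le CN^{-1/10}.
\]
Since $0\le1-a\le4q\le CN^{-3/5}$, we conclude by \eqref{eq:dil}, \eqref{eq:conc} and (T1).

\paragraph{The remaining case: $f<\varepsilon^{-1}$ and $Mf>\varepsilon^{-12}$.}
Now $r\ge1/2$, $h\ge c\varepsilon^{-12}$ and $f/M\le\varepsilon^{10}$. We cannot discard $\bb J^s-r^2\bb\zeta^T\bb\zeta/N$ as an additive error, because it is larger than the width of the peak. We remove it by a congruence.

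Write $\bar{\bb\xi}=r\bb\zeta+\bb E$, so that $\E\|\bb E\|_F^2=PNb\le4N\varepsilon^{10}$. Since $P\le(1-\delta)N$, the smallest eigenvalue of $\bb\zeta\bb\zeta^T$ is at least $cN$, except with probability $Ce^{-cN}$ \cite{RV}. By Markov's inequality there is an event $\Omega$, of probability at least $1-C\varepsilon^2$, on which
\[
\bb T=\bb1+r^{-1}\bb\zeta^T(\bb\zeta\bb\zeta^T)^{-1}\bb E\qquad\text{satisfies}\qquad\bar{\bb\xi}=r\bb\zeta\bb T,\quad\|\bb T-\bb1\|\le\varepsilon^4 .
\]
Set $\Lambda=r^2NM/(4\sqrt h)$ and $\bb H=\Lambda\bb\zeta^T\bb\zeta/N$. On $\Omega$, by \eqref{eq:split},
\[
\hat{\bb J}:=\frac1{\sqrt h}\Big(\frac{NM}4\bb J-h\Big)=\bb T^T\bb K\bb T,\qquad\bb K=\bb H+(\bb T^{-1})^T\hat{\bb V}\bb T^{-1}.
\]
By Ostrowski's theorem \cite[Thm.~4.5.9]{HJ}, each ordered eigenvalue of $\hat{\bb J}$ is the corresponding eigenvalue of $\bb K$ times a number between the extreme eigenvalues of $\bb T^T\bb T$. That number is within $3\varepsilon^4$ of $1$. Furthermore, by \eqref{eq:UV},
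\begin{equation}\label{eq:K}
\E\big[1_\Omega\tr|\bb K-\bb H-\bb U|\big]\le C\varepsilon^4\sqrt{1+f}+Cf/\sqrt h\le C\varepsilon^3 .
\end{equation}

Let $\nu=\bar\mu_{\bb\Gamma}\boxplus\MP_{\alpha_N,\Lambda}$. The rows of $\bb\zeta$ are $(2,0)$-regular and independent of $\bb\Gamma$. So point 2 of Lemma \ref{lem}, \eqref{eq:conc} and (T1) give
\begin{equation}\label{eq:HG}
d_K(\bar\mu_{\bb H+\bb\Gamma},\nu)\le CN^{-1/3}.
\end{equation}
We need two regularity properties of $\nu$. By Wegner's estimate \cite{Weg}, the density of $\bar\mu_{\bb\Gamma}$ is bounded by the supremum of the density of a diagonal entry, hence by $1$. Applying (T1) to a translate of $\bar\mu_{\bb\Gamma}$ shows that $F_\nu$ is $1$-Lipschitz. Next, a dilation by $1+O(\varepsilon^4)$ moves $\bar\mu_{\bb\Gamma}$ by $O(\varepsilon^2)$ in $d_K$: use the density bound on $[-\varepsilon^{-2},\varepsilon^{-2}]$ and Chebyshev's inequality outside. By (T1) and \eqref{eq:dil}, the same is true of $\nu$.

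Take $\eta=\varepsilon$ in \eqref{eq:lind}, whose right-hand side is then $O(\varepsilon)$. Combine it with \eqref{eq:K}, \eqref{eq:HG} and the inequality $|\tr\phi(\bb A)-\tr\phi(\bb A')|\le\|\phi'\|_\infty\tr|\bb A-\bb A'|$. Bounding the indicator of a half-line above and below by two such functions $\phi$, and using that $F_\nu$ is Lipschitz, we get
\[
\sup_x\big|\E[1_\Omega F_{\mu_{\bb K}}(x)]-F_\nu(x)\big|\le C\varepsilon .
\]
Ostrowski's theorem and the stability of $\nu$ under dilations now yield $d_K(\bar\mu_{\hat{\bb J}},\nu)\le C\varepsilon$. In the same way, \eqref{eq:UV} and \eqref{eq:lind} with $\bb H=0$ yield $d_K(\bar\mu_{\hat{\bb V}},\bar\mu_{\bb\Gamma})\le C\varepsilon$. Using (T1) and undoing the affine change of variable,
\[
d_K(\bar\mu_{\bb J},\ \bar\mu_{\bb W}\boxplus\MP_{\alpha_N,r^2})\le C\varepsilon .
\]
Since $a/r^2-1\le Cq\le C\varepsilon$, \eqref{eq:dil} and \eqref{eq:conc} complete the proof of point 1.

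\subsection{Proof of point 2}\label{app:shape}
The regimes are exhaustive: pass to a subsequence along which $f$, $M$ and $Mf$ converge in $[0,\infty]$. It therefore suffices to work in one regime. Let $\omega_N$ be the image of $\bar\mu_{\bb V}$ under $x\mapsto(x-c_N)/s_N$. We first show that $\omega_N\to\omega$ weakly.

\paragraph{Regimes (i) and (ii).}
By \eqref{eq:dense}, we may replace $\bar\mu_{\bb V}$ by $\MP_{\alpha_N(M-1),N\bar q}$, whose $k$-th free cumulant is
\begin{equation}\label{eq:cum}
\alpha_N(M-1)(N\bar q)^k .
\end{equation}
After centring and scaling, all cumulants tend to $\alpha(M-1)$ in regime (i). In regime (ii), the second tends to $1$ and the others to $0$.

\paragraph{Regime (iii).}
Here $h\to\infty$, $r\to1$ and $N\bar q\to f_*$. By \eqref{eq:UV} and \eqref{eq:lind}, with $\bb H=0$ and arbitrary fixed $\eta$, the laws $\omega_N$ and $\bar\mu_{\bb\Gamma}$ have the same limit. The matrix $\bb\Gamma$ is the sum of a diagonal matrix with limiting law $\mathcal N(0,1)$ and an independent Wigner matrix with limiting law $\SC_{f_*}$. By Pastur's theorem \cite{Pas}, its limiting law is their free convolution.

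\paragraph{Regime (iv).}
For $i\neq j$ we have $\E V_{ij}^2=P(M-1)\bar q^2$. So the off-diagonal part $\bb O$ of $\bb V$ has $\E\tr\bb O^2\le Mf^2\to0$, and it can be dropped by the Hoffman--Wielandt inequality. If $n_\mu$ counts the flips of neuron $1$ in class $\mu$, then $V_{11}=\sum_\mu(n_\mu-n_\mu^2/M)$. The sum $\sum_\mu n_\mu\sim\mathrm{Bin}(PM,q)$ tends in law to $\mathrm{Poisson}(\alpha\ell)$. The correction is at most $(\sum_\mu n_\mu)^2/M$, which tends to zero in probability because either $M\to\infty$ or $\ell=0$.

\paragraph{Regime (v).}
Join neuron $i$ to class $\mu$ when $i\in I_\mu$. The edges are independent and have probability $(Mf_*+o(1))/N$. A given pair carries two or more flips with probability $O(N^{-2})$; an edge with a single flip is labelled by the example in which it occurs. By the Poisson limit for the offspring numbers, every ball of fixed radius around neuron $1$ converges in law to the corresponding ball of the labelled tree in Def.~\ref{def:tree}. On such a ball,
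\[
V_{ij}=\sum_{\mu\text{ adjacent to }i\text{ and }j}\zeta_i^\mu\zeta_j^\mu\Big(\delta_{A_{i\mu},A_{j\mu}}-\frac1M\Big).
\]
A closed walk on a tree crosses each edge an even number of times, so the signs cancel. Thus $(\bb V^k)_{11}$ converges in law to $(\mathcal V^k)_{oo}$.

To pass to expectations, note that $0\le\bb V\le\bb S^T\bb S$. Hence $\Tr\bb V^k\le\Tr(\bb S^T\bb S)^k$, which is at most the number of walks of length $2k$ in the bipartite graph of flips between neurons and examples. In any graph this number is at most $\sum_v\deg(v)^{2k}$ \cite{FG}. Here there are $O(N)$ vertices, whose degrees are binomial with bounded means. Therefore
\[
\E(\bb V^k)_{11}=\E\tr\bb V^k\le(Ck)^{2k}.
\]
Since $((\bb V^k)_{11})^2\le(\bb V^{2k})_{11}$, this gives uniform integrability, and all moments of $\omega_N$ converge. The limits $m_k$ satisfy Carleman's condition on the half-line, $\sum_km_k^{-1/(2k)}=\infty$. So they determine a unique law $\tau_{\alpha,M,f_*}$ on $[0,\infty)$, to which $\omega_N$ converges.

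\paragraph{Compression.}
Let $\Lambda_N=aNM/(4s_N)$ and $\nu_N=\omega_N\boxplus\MP_{\alpha_N,\Lambda_N}$. By point 1, the empirical distribution of all $N$ eigenvalues, rescaled as in \eqref{eq:zoom}, is at Kolmogorov distance $o(1)$ from $\nu_N$, in probability. Moreover $\Lambda_N\to\infty$. Indeed, $\Lambda_N$ is at least $\sqrt{M\,\SNR}$ in regime (i), $\sqrt{\SNR/\alpha}$ in regime (ii), and $cN$ in the other three.

Let $\nu$ be a vague subsequential limit of $\nu_N$, with total mass $\gamma$ and Stieltjes transform $m$. By (T3), $F_{\omega_N}-\alpha_N\le F_{\nu_N}\le F_{\omega_N}$. So $\gamma\ge1-\alpha>0$, and no mass escapes to $-\infty$. Passing to the limit in the equation of (T3),
\[
m(z)=m_\omega\big(z-\alpha/m(z)\big).
\]
As $z\to i\infty$ we have $m\sim-\gamma/z$, so the equation forces $\gamma=(1+\alpha/\gamma)^{-1}$, that is, $\gamma=1-\alpha$. For $\tilde m=m/(1-\alpha)$, the equation becomes $z=-1/\tilde m+R_\omega(-(1-\alpha)\tilde m)$. Hence $\nu=(1-\alpha)\omega^{[\alpha]}$, and
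\begin{equation}\label{eq:compr}
F_{\nu_N}(x)\to(1-\alpha)F_{\omega^{[\alpha]}}(x)\qquad\text{at every continuity point }x .
\end{equation}
If $F$ is the distribution function of all the rescaled eigenvalues, that of the lowest $N-P$ is $\min(1,F/(1-\alpha_N))$. This proves the assertion on \eqref{eq:zoom}.

Finally, in terms of the rescaled variable $x$,
\[
\frac{\lambda-\alpha_N(1-r^2)}{r^2}=\frac a{r^2\Lambda_N}\Big(x-\frac{h-c_N}{s_N}\Big).
\]
Here $(h-c_N)/s_N$ is bounded and $a/r^2=1+(M\,\SNR)^{-1/2}\to1$. The image of $\nu_N$ under this map is therefore the free convolution of $\MP_{\alpha_N,a/r^2}$ with a law tending to the point mass at zero. By (T1) it tends to $\MP_{\alpha,1}$.

\subsection{Proof of point 3}
The upper bound, and with it the sufficiency of $f\to\infty$, is \eqref{eq:dense}.

If $f\not\to\infty$, pass to a subsequence in regime (iii), (iv) or (v). Along it $r\to1$, so $\SNR\to\infty$. Under the rescaling \eqref{eq:zoom}, $\mu_G$ becomes $\omega_{G,N}\boxplus\MP_{\alpha_N,\Lambda_N}$, where $\omega_{G,N}$ is $\MP_{\alpha_N(M-1),N\bar q}$ centred by $c_N$ and divided by $s_N$. By \eqref{eq:cum}, $\omega_{G,N}$ converges to the law $\omega_G$ in the following table.
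\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l|l}
&\omega_G&\text{variance of }\omega_G&\text{variance of }\omega\\\hline
\mathrm{(iii)}&\SC_{f_*}&f_*&f_*+1\\
\mathrm{(iv)}&\text{point mass at }\alpha\ell&0&\alpha\ell\\
\mathrm{(v)}&\MP_{\alpha(M-1),f_*}&\alpha(M-1)f_*^2&\alpha(M-1)f_*^2+\alpha Mf_*(1-1/M)^2
\end{array}
\]
The two terms in the last entry are $\E\sum_{j\ne o}\mathcal V_{oj}^2$ and the variance of $\mathcal V_{oo}$. The proof of \eqref{eq:compr} applies equally to $\omega_{G,N}$. Together with point 1, it gives
\begin{equation}\label{eq:low}
\liminf\E\Delta_N\ge(1-\alpha)\,d_K\big(\omega^{[\alpha]},\omega_G^{[\alpha]}\big).
\end{equation}
The variances differ, so the right-hand side is positive, except in regime (iv) with $\ell=0$. In that case only $o(N)$ neurons are ever flipped, in probability. So $\bb W$ has rank $o(N)$ and $\mu_{\bb J}(\{0\})\ge1-\alpha-o(1)$. On the other hand, (T2) gives $\mu_G(\{0\})=(1-\alpha_NM)_+\le(1-2\alpha_N)_+$. Thus $\liminf\E\Delta_N>0$ in every case. Since $\Delta_N\le1$, it does not tend to zero in probability.

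It remains to bound \eqref{eq:low} from below in regime (iii). Rescale both laws by $((1-\alpha)f_*)^{-1/2}$. They become $\nu\boxplus\SC_1$ and $\SC_1$, where $\nu$ is the fixed centred law $\mathcal N(0,1)^{[\alpha]}$ rescaled to variance $1/f_*$. As $f_*\to\infty$,
\[
m_\nu(w)=-\frac1w-\frac{1+o(1)}{f_*w^3}
\]
locally uniformly in the upper half-plane. Let $m$ and $m_0$ be the Stieltjes transforms of $\nu\boxplus\SC_1$ and $\SC_1$ at $2i$. They satisfy $m=m_\nu(2i+m)$ and $m_0=-1/(2i+m_0)$, and $|m|\le1/2$. So the function $x\mapsto x+1/(2i+x)$ vanishes at $m_0$ and, for large $f_*$, has modulus at least $c/f_*$ at $m$. It is $2$-Lipschitz on the upper half-plane, whence $|m-m_0|\ge c/f_*$. Integration by parts gives $|m-m_0|\le\frac\pi2d_K(\nu\boxplus\SC_1,\SC_1)$, which concludes the proof. \qed

\section{Proof of Proposition \ref{prp}}\label{app:prp}
By \eqref{eq:main} and (T2), $\mu_{\bb J}(\{0\})-(\bar\mu_{\bb V}(\{0\})-\alpha_N)_+\to0$ in probability. So we have to show that $\bar\mu_{\bb V}(\{0\})\to\omega(\{0\})$.

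In regime (i) this follows from \eqref{eq:dense}. In regimes (ii) and (iii), $\omega$ has no atoms by (T2), so the largest atom of $\omega_N$ tends to zero. In regime (iv), weak convergence gives $\limsup\bar\mu_{\bb V}(\{0\})\le e^{-\alpha\ell}$. Conversely, a neuron that is never flipped yields a zero column of $\bb V$, so $\bar\mu_{\bb V}(\{0\})\ge(1-q)^{PM}\to e^{-\alpha\ell}$.

In regime (v) we follow \cite{Luc}. The matrix $M\bb V$ is positive semidefinite with integer entries, so the product of its nonzero eigenvalues is at least $1$. Hence, for $0<x<1$,
\[
\bar\mu_{M\bb V}((0,x))\log(1/x)\le\E\tr(M\bb V)\le C .
\]
No mass can therefore accumulate at zero from the right, and weak convergence gives the claim.

For the dynamics, let $\bb Q=\bb1-\bb J(\infty)$ be the projector onto $\ker\bb J$. Neuron $i$ can change only if $|(\bb Q\bb\sigma)_i|\ge1$. Thus
\[
\E\,U_N\le\frac1N\E|\bb Q\bb\sigma|^2=(1-p^2)\,\E\tr\bb Q+\frac{p^2}N\E|\bb Q\bb\zeta^1|^2 .
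\]
Since $\bb Q\bar{\bb\xi}^1=0$, the last term is at most $N^{-1}\E|\bb\zeta^1-\bar{\bb\xi}^1/r|^2=(M\,\SNR)^{-1/2}$, which tends to zero. \qed

\end{document}
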